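\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Interval Linear Programming under Arbitrary Transformations: Removable Dependencies, Optimal Solutions and Optimal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficients of an interval linear program vary independently, whereas uncertain data are often linked by linear equations. We determine which of these dependencies can be removed by transforming the program. If all support-minimal perturbations allowed by a dependency have rank one, it can be removed exactly, with linearly many new variables. Otherwise there are programs whose optimal set no transformation can reproduce, even with arbitrarily many new variables and an arbitrary rational map for recovering the solutions.

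The proof rests on a structure theorem valid for all interval linear programs: up to closure, the rational images of their optimal sets are exactly the sets that admit a piecewise rational parametrization. We also characterize the sets of finite optimal values of programs with rational data. They are exactly the finite unions of rational points and open intervals with algebraic or infinite endpoints. In particular, the worst finite optimal value can be any real algebraic number, but it is a rational number of polynomial size whenever it is attained.
\end{abstract}

\emph{Keywords.} Interval linear programming; Dependency problem; Optimal set; Finite optimal values; Transformations

\section{Introduction}\label{sec:intro}

Interval linear programming models inexact data by letting every coefficient of a linear program range over its own interval. One then studies the optimal solutions and optimal values of all the resulting scenarios; see \cite{Survey}. The model assumes independence, but data are often tied together. The same quantity may enter several constraints, a matrix may be symmetric, or some shares may have to sum to one.

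Garajov\'a, Hlad\'ik and Rada \cite{GHR} examined what happens when a standard transformation duplicates a coefficient and the link between the copies is lost. They showed that the optimal set and the set of finite optimal values can change, and that both are preserved if the constraint matrix is fixed. Their work leads to the general form of the \emph{dependency problem}: which links among coefficients can be removed by \emph{some} transformation, however elaborate?

For feasible solutions the obstacle is well understood. With independent coefficients they form a finite union of polyhedra \cite{OP}, while linear dependencies produce projections of arbitrary semialgebraic shape \cite{AKM}. Some special dependencies are known to be manageable \cite{H07}. In particular, a parameter entering through a matrix of rank one can be isolated by auxiliary variables; see, e.g., \cite{NP}.

This comparison says nothing about optimal solutions. Every matrix coefficient occurs in both the primal and the dual constraints, so the optimality conditions are already a dependent system \cite{RHG}. Optimal sets can be curved, and the existence of an optimum can force two independent coefficients to coincide (Example~\ref{ex:saddle}). One might therefore expect that optimality can enforce any dependency. The available structural results give sufficient conditions for closedness, connectedness and convexity of the optimal set, and an exact description for a fixed matrix \cite{GH}. The set of optimal values is known to be disconnected in general \cite{NHM}. The worst finite optimal value is NP-hard to compute \cite{H18}, and for network flows it is attained at scenarios with a forest structure \cite{Flows}.

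We prove a structure theorem for optimal sets that needs no assumption on the program. It shows that they have dense rationally parametrized subsets, and that every set with such a parametrization is a rational image of an optimal set. From this we obtain a complete classification of the linear dependencies that can be removed (Theorem~\ref{thm:main}). The same method determines exactly which sets occur as sets of finite optimal values (Theorem~\ref{thm:values}).

Section~\ref{sec:ilp} fixes the terminology and states the external results that we use. Section~\ref{sec:transf} introduces dependencies and presents the transformations. Optimal solutions are treated in Section~\ref{sec:sol} and optimal values in Section~\ref{sec:val}. Section~\ref{sec:concl} contains closing remarks.

\section{Interval Linear Programming}\label{sec:ilp}

An \emph{interval linear program} (ILP) is a family of linear programs
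\begin{equation}\label{eq:lp}
\begin{array}{ll}
\text{minimize} & c^Tx\\
\text{subject to} & (Ax)_i=b_i\ \ (i\in I_0),\quad (Ax)_i\ge b_i\ \ (i\notin I_0),\quad x_j\ge0\ \ (j\notin J_0),
\end{array}
\end{equation}
in which every entry of $A$, $b$ and $c$ ranges independently over a compact interval, possibly a single point. This covers all the forms considered in \cite{GHR}. A member of the family is a \emph{scenario}. The \emph{optimal set} $\cS$ consists of the vectors that are optimal for some scenario, and $\cV$ denotes the set of all finite optimal values. The numbers $\inf\cV$ and $\sup\cV$ are the \emph{best} and the \emph{worst finite optimal value}. An ILP is \emph{rational} if all endpoints are rational. When a program is written with intervals in place of coefficients, each occurrence of an interval is an independent coefficient.

The dual of \eqref{eq:lp} maximizes $b^Ty$ subject to $(A^Ty)_j=c_j$ for $j\in J_0$, $(A^Ty)_j\le c_j$ for $j\notin J_0$, and $y_i\ge0$ for $i\notin I_0$. A primal and dual feasible pair $(x,y)$ is \emph{strictly complementary} if exactly one of $y_i$ and $(Ax-b)_i$ is zero for every $i\notin I_0$, and exactly one of $x_j$ and $(c-A^Ty)_j$ is zero for every $j\notin J_0$. Such a pair is optimal. By the Goldman--Tucker theorem \cite{GT}, every scenario with an optimal solution has one.

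A set is \emph{semialgebraic} if it is defined by a Boolean combination of finitely many polynomial inequalities. We use the following standard facts \cite[Chapters 2 and 5]{BCR}.
\begin{itemize}
\item Projections, closures and interiors of semialgebraic sets are semialgebraic, and can be defined with rational coefficients if the original sets can. Taking the closure preserves the dimension.
\item A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. If it is non-empty, some non-empty relatively open subset of it is such a manifold.
\item An open semialgebraic set is a finite union of sets of the form $\{w: g_1(w)>0,\dots,g_l(w)>0\}$ with polynomials $g_i$.
\end{itemize}
We also need the matroid partition theorem \cite{EF}. Given two matroids on a finite set, with rank functions $r_1$ and $r_2$, the set splits into an independent set of the first and an independent set of the second if and only if $|G|\le r_1(G)+r_2(G)$ for all its subsets $G$.

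A \emph{rational map} is a map $P/Q$, where $P$ is a vector of real polynomials and $Q$ is a real polynomial. It is \emph{defined on} $X$ if $Q$ has no zero in $X$, and the image of $X$ is then called a \emph{rational image} of $X$. Deleting variables and substituting $x=x^+-x^-$ are the simplest examples. We call a set \emph{parametrizable} if it is a finite union of rational images of open semialgebraic subsets of Euclidean spaces.

\section{Dependencies and Transformations}\label{sec:transf}

We collect the coefficients of a scenario in the \emph{data matrix}
\[
D=\begin{pmatrix}0&c^T\\ b&A\end{pmatrix}.
\]
A \emph{dependency} is a linear space $\cE\subseteq\R^{\mu\times\nu}$. An \emph{$\cE$-dependent program} is an ILP together with disjoint $\mu\times\nu$ submatrices $D_1,\dots,D_l$ of $D$, called \emph{blocks}, and real matrices $C_1,\dots,C_l$. Only the scenarios with $D_k-C_k\in\cE$ for all $k$ are admitted, and we assume that there is at least one. Optimal solutions and values refer to the admitted scenarios.

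A non-zero element of a linear space of matrices is \emph{minimal} if its support is minimal with respect to inclusion. Minimal elements span the space, and an element whose support lies within that of a minimal element is a multiple of it. We say that $\cE$ is of \emph{rank one} if all its minimal elements have rank one. For instance, prescribing the row sums of a block is a dependency of rank one, and so is equality of two coefficients in the same row or column. Symmetry of a $2\times2$ block is not of rank one. Neither is prescribing both the row and the column sums of a $3\times3$ block.

\paragraph{Moving all coefficients into the matrix.} Add the variables $x_0=-1$ and $\zeta=c^Tx$, and minimize $\zeta$. For $\hat x=(x_0,x)$ we have $D\hat x=(c^Tx,\,Ax-b)$, so all uncertainty is now contained in the product $D\hat x$.

\paragraph{Removing a dependency along a column.} Suppose that $D$ contains an additive term $gv^T$, where $v$ is fixed and $g$ ranges over the convex hull of $g_1,\dots,g_N$. Replace $gv^T\hat x$ by $\sum_{k=1}^N(t_{k-1}-t_k)g_k$, where
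\[
t_0=v^T\hat x,\qquad t_k=[0,1]\,t_{k-1}\quad(1\le k<N),\qquad t_N=0 .
\]
If the new coefficients take the values $a_1,\dots,a_{N-1}$ and we put $a_N=0$, the sum equals $gv^T\hat x$ for $g=\sum_k\lambda_kg_k$ with $\lambda_k=a_1\cdots a_{k-1}(1-a_k)$. These weights range over the whole standard simplex.

\paragraph{Removing a dependency along a row.} For a term $ug^T$ with fixed $u$, replace $ug^T\hat x$ by $t_1u$, where
\[
t_N=g_N^T\hat x,\qquad s_k=t_{k+1}-g_k^T\hat x,\qquad t_k=g_k^T\hat x+[0,1]\,s_k\quad(1\le k<N).
\]
Then $t_1=\sum_k\lambda_kg_k^T\hat x$ with the same weights.

\paragraph{Taking unions.} Write two ILPs so that both minimize the same variable $\zeta$, share no other variable, and list all sign restrictions among their constraints. Relax each constraint of the $k$-th program by adding to it a new variable confined between $-\sigma_k$ and $\sigma_k$, where the variables $\sigma_1,\sigma_2$ satisfy
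\[
[0,1]\,\sigma_1=0,\qquad [0,1]\,\sigma_2=0,\qquad \sigma_1+\sigma_2\ge1,\qquad\sigma_1,\sigma_2\ge0 .
\]
A scenario is infeasible if both new coefficients are positive, and unbounded if both are zero. If only the $k$-th is positive, then $\sigma_k=0$ while $\sigma_{3-k}\ge1$ can be arbitrarily large, so exactly the $k$-th program is in force. The set of finite optimal values is thus $\cV_1\cup\cV_2$. Moreover, if $\varphi_k=P_k/Q_k$ is defined on $\cS_k$, then $(\sigma_2P_1+\sigma_1P_2)/(\sigma_2Q_1+\sigma_1Q_2)$ is defined on the new optimal set and maps it onto $\varphi_1(\cS_1)\cup\varphi_2(\cS_2)$.

\medskip
An ILP minimizing $\zeta$ \emph{simulates} a dependent program if the feasible sets of its scenarios, projected to $(x,\zeta)$, are exactly the sets $\{(x,c^Tx): x\text{ feasible}\}$ of the admitted scenarios. After the new variables are deleted, a simulation has the same feasible solutions, optimal solutions and optimal values, including the infinite ones.

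\begin{theorem}\label{thm:sim}
If $\cE$ is of rank one, then every $\cE$-dependent program is simulated by an ILP. For fixed $\cE$, the number of new variables and constraints is linear in the number of blocks. If $\cE$ has a rational basis and all data are rational, the ILP is rational.
\end{theorem}
\begin{proof}
Choose a set $B$ of positions such that restriction to $B$ is an isomorphism of $\cE$ onto $\R^B$. The entry at a position $e\notin B$ is then a linear form $\ell_e$ in the coordinates $p_b$, $b\in B$. Join $e$ to $b$ if $\ell_e$ depends on $p_b$. The components of this bipartite graph split $\cE$ into a direct sum of subspaces with disjoint supports.

We claim that all matrices in one summand have rank at most one. Regard a $2\times2$ minor as a quadratic form $\kappa$ on the summand. We show that its coefficient at $p_bp_{b'}$ is zero, by induction on the distance between $b$ and $b'$. Take a shortest path $b=b_0,e_1,b_1,\dots,e_k,b_k=b'$, where $k=0$ is allowed. Among $p_{b_0},\dots,p_{b_k}$, the form $\ell_{e_i}$ depends exactly on $p_{b_{i-1}}$ and $p_{b_i}$. Hence the elements of $\cE$ that vanish at $e_1,\dots,e_k$ and on $B\setminus\{b_0,\dots,b_k\}$ form a line, spanned by a matrix $P$ that is non-zero at all $b_i$. This $P$ is minimal, so $\kappa(P)=0$. By induction, only the term $p_bp_{b'}$ can contribute to $\kappa(P)$, and the claim follows.

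A sum $uv^T+u'v'^T$ has rank two unless $u,u'$ or $v,v'$ are parallel. So if two non-zero matrices of a summand have non-parallel left factors, they share their right factor with each other and with every other matrix of the summand. Each summand therefore consists of matrices $gv^T$ with fixed $v$, or of matrices $ug^T$ with fixed $u$.

Since the supports are disjoint, the interval bounds restrict each summand of $D_k-C_k$ separately. They confine its vector $g$ to a polytope whose number of vertices is bounded in terms of $\mu\nu$. The first three transformations above now give the simulation, and they preserve rationality.
\end{proof}

\section{Optimal Solution Set under Transformations}\label{sec:sol}

\subsection{Independent Coefficients}\label{ssec:sol:indep}

To rule out all transformations at once, we need to know what the optimal set of an ILP can look like. It need not be piecewise linear.

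\begin{example}\label{ex:saddle}
Consider the following program with free variables:
\[
\text{minimize } x_3 \text{ subject to } x_2=[0,1]\,x_1,\quad x_3=x_2+[0,1]\,x_4,\quad x_1+x_4=1 .
\]
For coefficients $a,a'$ the objective equals $a'+(a-a')x_1$, so an optimum exists if and only if $a=a'$. The optimal set projects onto the part of the hyperbolic paraboloid $x_2=x_1x_3$ with $0\le x_3\le1$. One might try to obtain a parabola by adding the constraint $x_1=x_3$. However, this removes the unbounded direction, and $a=a'$ is no longer enforced.
\end{example}

The paraboloid is ruled by two families of lines, and we will see that this is a general phenomenon. We first study a problem about matrices. Fix a matrix format, a set $E$ of positions, and real values of the entries outside $E$. Let
\[
Z=\{(M,u,v): M\text{ has the prescribed entries},\ Mu=0,\ M^Tv=0\}.
\]
The linearization of these equations at $z=(M,u,v)\in Z$ defines the space
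\[
L_z=\{(H,\xi,\eta): \operatorname{supp}H\subseteq E,\ Hu+M\xi=0,\ H^Tv+M^T\eta=0\}.
\]
Let $\cH_z$ be its projection to the component $H$. A matrix $H$ supported in $E$ belongs to $\cH_z$ if and only if $\eta^THu=0$ for all $\eta\in\ker M^T$ and $v^TH\xi=0$ for all $\xi\in\ker M$. For $F\subseteq E$ put
\[
\Lambda_F(\xi,\eta)=(v_i\xi_j-\eta_iu_j)_{(i,j)\in F}.
\]
If $H$ is supported in $F$, its scalar product with $\Lambda_F(\xi,\eta)$ is $v^TH\xi-\eta^THu$. Therefore, in $\R^F$,
\begin{equation}\label{eq:perp}
\Lambda_F(\ker M\times\ker M^T)^\perp=\{H\in\cH_z:\operatorname{supp}H\subseteq F\}.
\end{equation}

A \emph{straight move} at $z$ is a curve of the form
\begin{equation}\label{eq:move}
\bigl(M+\Delta(\varepsilon),\ u+\varepsilon\xi,\ v+\varepsilon\eta\bigr),\qquad
\Delta(\varepsilon)_{ij}=\frac{\varepsilon H_{ij}}{1+\varepsilon\tau_{ij}},
\end{equation}
with real constants $\tau_{ij}$, that lies in $Z$ for all small $|\varepsilon|$. Its \emph{velocity} is $(H,\xi,\eta)$. Along a straight move, every entry of the matrix is constant or strictly monotone.

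\begin{lemma}\label{lem:lines}
For every $z\in Z$, the velocities of the straight moves at $z$ span $L_z$.
\end{lemma}
\begin{proof}
Every velocity lies in $L_z$, and every element $(0,\xi,\eta)$ of $L_z$ is a velocity. It thus suffices to find, for each minimal element $H$ of $\cH_z$, a straight move whose velocity has the first component $H$. Let $F$ be the support of $H$.

If $u_j=v_i=0$ for some $(i,j)\in F$, then the matrix with a single $1$ at $(i,j)$ lies in $\cH_z$. By minimality $F=\{(i,j)\}$, and $(M+\varepsilon H,u,v)$ is the required move.

Otherwise choose $\xi,\eta$ with $(H,\xi,\eta)\in L_z$. The vector $\Lambda_F(\xi,\eta)$ is orthogonal to $H$, because
\[
v^TH\xi-\eta^THu=-\eta^TM\xi+\eta^TM\xi=0 .
\]
By minimality, the right-hand side of \eqref{eq:perp} is the line spanned by $H$. Hence $\Lambda_F(\xi,\eta)\in\Lambda_F(\ker M\times\ker M^T)$. After subtracting a pair of kernel vectors from $(\xi,\eta)$, we may assume that $\Lambda_F(\xi,\eta)=0$. For every $(i,j)\in F$ we have $(u_j,v_i)\ne(0,0)$, so there is a number $\tau_{ij}$ with
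\[
(\xi_j,\eta_i)=\tau_{ij}(u_j,v_i).
\]
With these numbers in \eqref{eq:move}, we get $\Delta(\varepsilon)(u+\varepsilon\xi)=\varepsilon Hu$ and $\Delta(\varepsilon)^T(v+\varepsilon\eta)=\varepsilon H^Tv$. Consequently
\[
(M+\Delta(\varepsilon))(u+\varepsilon\xi)=\varepsilon(M\xi+Hu)=0,
\]
and the transposed equation holds in the same way.
\end{proof}

The next lemma shows that entries which cannot move to first order are determined by linear equations. The count $r_1+r_2-1$ and the doubling of an element in its proof are borrowed from the theory of planar rigidity \cite{LY}; see \cite{Bernstein} for this count in the setting of two arbitrary linear spaces.

\begin{lemma}\label{lem:minors}
Let $z=(M,u,v)\in Z$ and $r=\operatorname{rank}M$. Suppose that no non-zero element of $\cH_z$ is supported in $F\subseteq E$. Then every $e\in F$ lies in an $(r+1)\times(r+1)$ submatrix of $M$ that contains no other position of $F$ and in which the cofactor of $e$ is non-zero.
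\end{lemma}
\begin{proof}
For $G\subseteq F$, let $r_1(G)$ and $r_2(G)$ be the dimensions of the spaces
\[
\{(\xi_j)_{(i,j)\in G}:\xi\in\ker M\}\qquad\text{and}\qquad\{(\eta_i)_{(i,j)\in G}:\eta\in\ker M^T\}.
\]
These are the rank functions of two linear matroids on $F$. Let $G\ne\emptyset$. By \eqref{eq:perp}, $\Lambda_G$ induces a linear map from the product of the two spaces onto $\R^G$. The element given by $(\xi,\eta)=(u,v)$ lies in its kernel. This element is non-zero, since a position with $u_j=v_i=0$ would support an element of $\cH_z$. Hence
\[
|G|+1\le r_1(G)+r_2(G).
\]
The matroid partition theorem therefore applies to $F$ with an added parallel copy of $e$. The two copies must fall into different parts. We obtain $F=F_1\cup F_2$ with $e\in F_1\cap F_2$, where $F_k$ is independent in the $k$-th matroid.

Independence of $F_1$ means that its positions lie in distinct columns and that a vector of $\ker M$ can take arbitrary values at these columns. Each of these columns is thus a combination of the columns that do not meet $F_1$. The same holds for $F_2$ and rows. Deleting the columns that meet $F_1$ and the rows that meet $F_2$ therefore leaves a matrix of rank $r$. Take a non-singular $r\times r$ submatrix of it and add the row and the column of $e$. Every other position of $F$ lies in a row or column that remains deleted.
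\end{proof}

A \emph{chart} is specified by a set $B\subseteq E$, the location $N$ of an $r\times r$ submatrix, and, for each $e\in E\setminus B$, the location of an $(r+1)\times(r+1)$ submatrix that meets $E\setminus B$ exactly in $e$. It is the following rational map with values $(M,u,v)$. Its arguments are the entries of $M$ in $B$, the coordinates of $u$ outside the columns of $N$, and the coordinates of $v$ outside the rows of $N$. Each entry $M_e$ with $e\in E\setminus B$ is computed by equating its minor to zero. The remaining coordinates of $u$ and $v$ are then computed by Cramer's rule from the equations of $Mu=0$ and $M^Tv=0$ indexed by the rows and the columns of $N$, respectively. There are finitely many charts, and they have rational coefficients if the prescribed entries are rational.

Call a semialgebraic set $W\subseteq Z$ \emph{stable} if every straight move at a point of $W$ stays in $W$ for small $|\varepsilon|$. A relatively open semialgebraic subset of a stable set is stable.

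\begin{lemma}\label{lem:charts}
For every non-empty stable set $W$, some chart maps a non-empty open set into $W$.
\end{lemma}
\begin{proof}
Let $r$ be the largest rank of $M$ on $W$. Passing to relatively open subsets, we may assume that the rank equals $r$ throughout $W$ and that $W$ is a smooth manifold. Fix $z=(M,u,v)\in W$. The tangent space of $W$ at $z$ is contained in $L_z$. By stability and Lemma~\ref{lem:lines}, it equals $L_z$.

Choose $B\subseteq E$ such that restriction to $B$ is an isomorphism of $\cH_z$ onto $\R^B$, and choose a non-singular $r\times r$ submatrix $N$ of $M$. Lemma~\ref{lem:minors} with $F=E\setminus B$ supplies the other submatrices of a chart $\rho$. Let $\pi$ be the coordinate projection to the arguments of $\rho$.

In $L_z$, the matrix $H$ determines $\xi$ and $\eta$ up to vectors of $\ker M$ and $\ker M^T$. These vectors are freely and uniquely determined by their coordinates outside $N$. Hence $\pi$ is an isomorphism on $L_z$, and by the inverse function theorem it maps small open neighborhoods of $z$ in $W$ onto open sets. All minors of order $r+1$ vanish on $W$, while $\det N$ and the chosen cofactors are non-zero near $z$. Therefore $\rho(\pi(z'))=z'$ for all $z'\in W$ near $z$.
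\end{proof}

We now return to an ILP. Given a scenario and a strictly complementary pair $(x,y)$, put $I=I_0\cup\{i:y_i>0\}$, $J=J_0\cup\{j:x_j>0\}$ and
\begin{equation}\label{eq:M}
M=\begin{pmatrix}c^Tx&c_J^T\\ b_I&A_{IJ}\end{pmatrix},\qquad
u=\begin{pmatrix}-1\\x_J\end{pmatrix},\qquad
v=\begin{pmatrix}-1\\y_I\end{pmatrix}.
\end{equation}
Then $Mu=0$ and $M^Tv=0$. The first row and column have the index $0$, so $M_{00}$ is the optimal value. Let $E$ consist of $(0,0)$ and the positions of those coefficients in $M$ that lie strictly inside their intervals. The \emph{type} of the pair consists of $I$, $J$, $E$ and the entries of $M$ outside $E$. These entries are endpoints, so there are finitely many types.

Each type defines a set $Z$ as above. Let $W$ consist of the triples $(M,u,v)\in Z$ with $u_0v_0\neq0$ for which $(M,-u/u_0,-v/v_0)$ arises by \eqref{eq:M} from a pair of this type. For $z\in W$, let $x(z)$ be the corresponding primal solution. It equals $-u_J/u_0$ on $J$ and zero elsewhere.

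\begin{lemma}\label{lem:types}
The set $W$ of each type is stable. The union of the sets $x(W)$ over all types is a dense subset of $\cS$.
\end{lemma}
\begin{proof}
The set $W$ is a projection of a semialgebraic set. Perturb a point of $W$ within $Z$, and keep the coefficients outside $M$ unchanged. All equations required of a strictly complementary pair of the given type follow from the definition of $Z$. The other requirements are strict inequalities and persist. So $W$ is open in $Z$, and hence stable.

If $x^*$ is optimal for a scenario and $(x,y)$ is a strictly complementary pair of that scenario, then so is $((1-\lambda)x^*+\lambda x,\,y)$ for $0<\lambda\le1$. This proves density.
\end{proof}

\begin{theorem}\label{thm:param}
Every rational image of the optimal set of an ILP has a dense parametrizable subset. If the ILP is rational, then the rational optimal solutions of rational scenarios are dense in its optimal set.
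\end{theorem}
\begin{proof}
Fix a type. For each chart $\rho$, let $O_\rho$ be the interior of the set of arguments at which $\rho$ is defined and takes a value in $W$. This is an open semialgebraic set. Lemma~\ref{lem:charts}, applied to the intersections of $W$ with open balls, shows that the finitely many sets $\rho(O_\rho)$ have a dense union in $W$. By Lemma~\ref{lem:types}, the sets $x(\rho(O_\rho))$ of all types together form a dense parametrizable subset of $\cS$. Its image under a rational map defined on $\cS$ is parametrizable and dense in the image of $\cS$.

For a rational ILP, rational arguments are dense in $O_\rho$ and give rational $M$, $u$ and $v$. The coefficients outside $M$ occur only in strict inequalities or with a zero multiplier, so they can be replaced by nearby rational points of their intervals.
\end{proof}

Straight moves also explain the lines in Example~\ref{ex:saddle}.

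\begin{theorem}\label{thm:ruled}
Let $T$ be the image of the optimal set of an ILP under a linear map. For all $w$ in a dense subset of $T$, the set $T$ is a smooth manifold near $w$, and its tangent space at $w$ is spanned by the directions of segments through $w$ that lie in $T$.
\end{theorem}
\begin{proof}
Denote the linear map by $\varphi$. Every non-empty relatively open subset of $T$ contains a non-empty relatively open semialgebraic manifold $U$, and it suffices to find a suitable point in $U$. By Lemma~\ref{lem:types}, the sets $\varphi(x(W))$ cover a dense subset of $U$, so one of them meets $U$ in a set of full dimension. Split the preimage of $U$ in this $W$ into finitely many smooth manifolds. By Sard's theorem, one of them contains a point $z$ at which the differential of $\varphi\circ x$ is onto the tangent space of $U$.

The tangent vectors at $z$ lie in $L_z$, so they are combinations of velocities of straight moves. Along such a move, the point $-(u_J+\varepsilon\xi_J)/(u_0+\varepsilon\xi_0)$ stays on a line and gives an optimal solution. Hence $w=\varphi(x(z))$ has the required property.
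\end{proof}

We next prove the converse of Theorem~\ref{thm:param}. Let $g(w)=\sum_\beta g_\beta w^\beta$ be a polynomial in $k$ variables, where $\beta$ runs over all exponent vectors of degree at most $\deg g$. For each $\beta\ne0$ choose an index $i(\beta)$ with $\beta_{i(\beta)}>0$, and obtain $\beta'$ by decreasing this exponent by one. Consider the constraints
\begin{equation}\label{eq:gadget}
\begin{gathered}
s\ge1,\qquad q_i=[0,1]\,s\quad(1\le i\le k),\\
t_\beta=s+d_{\beta'},\qquad [0,1]\,t_\beta=q_{i(\beta)}+d_\beta\quad(\beta\ne0),\\
\textstyle\sum_\beta g_\beta d_\beta\le0,\qquad d\ge0 .
\end{gathered}
\end{equation}
In a given scenario, let $w_i$ and $a_\beta$ be the values of the interval coefficients in the first and the second line. Eliminating $q$ and $t$ gives
\begin{equation}\label{eq:rec}
d_\beta=a_\beta d_{\beta'}+(a_\beta-w_{i(\beta)})\,s .
\end{equation}
A solution of \eqref{eq:gadget} remains a solution when it is multiplied by any $\lambda\ge1$.

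\begin{theorem}\label{thm:converse}
Every parametrizable set is a rational image of the optimal set of an ILP.
\end{theorem}
\begin{proof}
Minimize $-\sum_\beta d_\beta$ subject to \eqref{eq:gadget}. By scaling, a scenario has an optimal solution if and only if it is feasible and all its feasible solutions have $d=0$. By \eqref{eq:rec}, this requires $a_\beta=w_{i(\beta)}$ for all $\beta\neq0$. If these equalities hold, the scenario is feasible, \eqref{eq:rec} becomes $d_\beta=w^\beta d_0$, and the last line of \eqref{eq:gadget} becomes $g(w)d_0\le0$, $d_0\ge0$. This forces $d=0$ exactly when $g(w)>0$. Thus $q/s$ maps the optimal set onto $\{w\in[0,1]^k:g(w)>0\}$.

For several strict inequalities, use separate copies of $t$ and $d$ with common $s$ and $q$, and add the objectives. Taking unions as in Section~\ref{sec:transf}, we obtain every open semialgebraic subset of $(0,1)^k$. The coordinatewise map $w_i\mapsto1/(1-w_i)-1/w_i$ is a homeomorphism of $(0,1)^k$ onto $\R^k$, so we obtain every open semialgebraic subset of $\R^k$. Composing with rational maps and taking unions once more completes the proof.
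\end{proof}

By Theorems~\ref{thm:param} and~\ref{thm:converse}, a set has the same closure as a rational image of an optimal set if and only if it has the same closure as a parametrizable set.

\subsection{Dependent Coefficients}\label{ssec:sol:dep}

We can now classify the removable dependencies. Condition (c) below asks very little of a transformation. The new program may have any size and any real data, and it need not be computable from the original one.

\begin{theorem}\label{thm:main}
For every dependency $\cE$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cE$ is of rank one.
\item[(b)] Every $\cE$-dependent program is simulated by an ILP.
\item[(c)] The optimal set of every $\cE$-dependent program has the same closure as some rational image of the optimal set of an ILP.
\end{enumerate}
If the conditions fail, there is an $\cE$-dependent program with two blocks whose optimal set $\cS'$ is a compact arc, such that every rational image of the optimal set of an ILP that lies in $\cS'$ is finite.
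\end{theorem}
\begin{proof}
Theorem~\ref{thm:sim} shows that (a) implies (b), and (b) clearly implies (c). It remains to construct the program in the last assertion when (a) fails.

Let $P$ be a minimal element of $\cE$ of rank at least two. Give a block the intervals $P_{ij}\cdot[0,1]$ and the matrix $C_k=0$. By minimality, its admitted values are exactly the matrices $pP$ with $p\in[0,1]$. Choose matrices $R$ and $Q$ such that $RPQ$ is the $2\times2$ identity. For variables $s,t\in\R^2$ and auxiliary free variables $s',t'$, the constraints
\[
s'=Qs,\qquad t'=(pP)s',\qquad t=Rt'
\]
say that $t=ps$. One block thus lets a coefficient $p\in[0,1]$ multiply two variables. With two blocks, giving coefficients $p,q\in[0,1]$, we can impose
\begin{equation}\label{eq:curve}
x_1=p\cdot1,\qquad x_2=p\,x_1,\qquad x_3=q\,(1+x_2),\qquad 1-x_2=q\,x_3 .
\end{equation}
Take the zero objective. For each $p$, the system is feasible exactly for $q=\sqrt{(1-p^2)/(1+p^2)}$, and all variables are continuous functions of $x_1=p$. So the optimal set $\cS'$ is a compact arc. On this arc,
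\[
x_3^2=(1+x_2)\,q\,x_3=(1+x_2)(1-x_2)=1-x_1^4 .
\]

Suppose that a rational map $\rho$ sends a non-empty open set into $\cS'$. Its components then satisfy $\rho_3^2=1-\rho_1^4$ identically. If $\rho_1$ were not constant, restriction to a suitable line would give a non-constant rational map from a line to the curve $x_3^2=1-x_1^4$. This curve has genus one, so by L\"uroth's theorem no such map exists \cite{Shaf}. Hence every parametrizable subset of $\cS'$ is finite. By Theorem~\ref{thm:param}, so is every rational image of an optimal set that lies in $\cS'$.
\end{proof}

\begin{example}\label{ex:parabola}
If solutions are recovered by a linear map, as in all the transformations of \cite{GHR}, then a single repeated coefficient is already an obstacle. Consider the zero objective with the constraints $x_1=p$, $x_2=p\,x_1$, where $p\in[0,1]$. The optimal set is an arc of a parabola and contains no segment. By Theorem~\ref{thm:ruled}, it is not a linear image of the optimal set of any ILP.
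\end{example}

\section{Optimal Values under Transformations}\label{sec:val}

\subsection{Independent Coefficients}\label{ssec:val:indep}

Call a number \emph{basic} for an ILP if it is, up to sign, a quotient of two minors of a matrix obtained from $D$ by replacing each entry with one of its endpoints or with zero. The empty minor equals $1$. An ILP has finitely many basic numbers. For a rational ILP they are rational, and their encoding length is polynomial in that of the program.

\begin{theorem}\label{thm:basic}
Every $\alpha\in\cV$ that is not an interior point of $\cV$ is basic. If, in addition, the scenarios with the optimal value $\alpha$ form a closed set, then all coefficients of one of them are basic.
\end{theorem}
\begin{proof}
Take a strictly complementary pair with the optimal value $\alpha$, let $W$ be the set of its type, and put $W_\alpha=\{z\in W:M_{00}=\alpha\}$. Along a straight move at a point of $W_\alpha$, the entry $M_{00}$ stays in $\cV$. It cannot be strictly monotone, because $\alpha$ is not an interior point. So it is constant, and $W_\alpha$ is stable.

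By Lemma~\ref{lem:charts}, some chart maps a non-empty open set into $W_\alpha$. Since $M_{00}$ is constant there, it is not an argument of the chart. The minor assigned to the position $(0,0)$ yields an identity
\[
\alpha\,\Phi+\Psi=0
\]
between polynomials in the entries indexed by $B$. Here $\Phi\not\equiv0$ is the cofactor of $(0,0)$, and $\Psi$ is the minor with $M_{00}$ replaced by zero. Every non-zero coefficient of $\Phi$ or $\Psi$ is, up to sign, a minor of the matrix obtained from $M$ by putting zeros at all positions of $E$. Comparing the coefficients of a monomial that occurs in $\Phi$ shows that $\alpha$ is basic.

For the second claim, the scenarios with the value $\alpha$ form a compact set. Start the argument from the lexicographically largest one, and let $z$ be its triple \eqref{eq:M}. The coefficients outside $M$ are at their upper endpoints, since otherwise they could be increased slightly. No straight move at $z$ changes $M$, since in one of its two directions it would give a lexicographically larger scenario with the value $\alpha$. Hence $\cH_z=\{0\}$ by Lemma~\ref{lem:lines}. Lemma~\ref{lem:minors} with $F=E$ now places each entry of $E$ in a singular submatrix whose other entries are endpoints and in which it has a non-zero cofactor. So all coefficients are basic.
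\end{proof}

The theorem applies to the best and the worst finite optimal value whenever they are attained. Its second part is an analogue, for general programs, of the description of extremal scenarios for network flows in \cite{Flows}. Values that are not attained behave quite differently.

\begin{theorem}\label{thm:values}
A subset of $\R$ is the set of finite optimal values of a rational ILP if and only if it is a finite union of rational points and of open intervals whose endpoints are real algebraic numbers or $\pm\infty$.
\end{theorem}
\begin{proof}
For a rational ILP, the set $\cV$ is semialgebraic and defined with rational coefficients. Its interior is therefore a finite union of intervals of the stated kind. The remaining points are finitely many, and they are rational by Theorem~\ref{thm:basic}.

Conversely, call a set \emph{realizable} if it equals $\cV$ for some rational ILP. Realizable sets are closed under finite unions by Section~\ref{sec:transf}, and clearly under rational translations. They are closed under $\cV\mapsto-\cV$, by writing the dual program in minimization form. They are also closed under intersection with $(-\infty,h]$ for rational $h$, by adding the constraint $\zeta\le h$ on the objective variable. Minimizing $\zeta$ subject to $\zeta=[l,h]$ realizes a rational interval $[l,h]$, possibly a point. Minimizing $\zeta$ subject to $[0,1]\,\zeta=1$ realizes $[1,\infty)$. It thus suffices to realize $(\alpha,h]$ for an algebraic number $\alpha\in(0,1)$ and all rational $h>\alpha$ close enough to $\alpha$.

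Let $g(w)=\sum_{i=0}^ng_iw^i$ be a rational multiple of the minimal polynomial of $\alpha$ with $g'(\alpha)>1$. Take rational numbers $0<l<\alpha<h<1$ such that $g'\ge1$ on $[l,h]$. Put
\[
G(a)=\sum_{i=0}^n g_i\,a_1\cdots a_i,\qquad K=\sum_{i=1}^n i\,|g_i| .
\]
For $a\in[0,1]^n$ and $w\in[0,1]$ we then have
\begin{equation}\label{eq:lip}
|G(a)-g(w)|\le K\max_i|a_i-w| .
\end{equation}
Use the constraints \eqref{eq:gadget} for $g$, with $k=1$ and with $q=[l,h]\,s$ in place of $q=[0,1]\,s$. Add a variable $s'=s+1$ and minimize
\[
[l,h]\,s'-q-K\sum_{i=0}^nd_i .
\]
If the interval in the objective takes the value $\gamma$, the objective equals $\gamma+(\gamma-w)s-K\sum_id_i$.

Consider a scenario with a finite optimal value. Since solutions of \eqref{eq:gadget} can be scaled up, all of them satisfy
\begin{equation}\label{eq:bounded}
K\sum_id_i\le(\gamma-w)\,s .
\end{equation}
Hence $\gamma\ge w$, and the optimal value is at least $\gamma$. By \eqref{eq:rec}, a feasible solution satisfies $|a_i-w|\,s=|d_i-a_id_{i-1}|\le\sum_jd_j$. Together with \eqref{eq:lip} and \eqref{eq:bounded}, this gives $G(a)\le g(w)+\gamma-w$.

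Moreover, $G(a)>0$. Otherwise we could add any positive multiple of $(1,a_1,a_1a_2,\dots,a_1\cdots a_n)$ to $d$, keeping \eqref{eq:rec} and the last line of \eqref{eq:gadget} valid, and the scenario would be unbounded. As $g'\ge1$ on $[l,h]$, we obtain
\[
g(\gamma)\ge g(w)+\gamma-w\ge G(a)>0,
\]
and so $\gamma>\alpha$. This proves $\cV\subseteq(\alpha,\infty)$.

On the other hand, let $\gamma\in(\alpha,h]$ and choose $w=a_1=\dots=a_n=\gamma$. Since $g(\gamma)>0$, the constraints are feasible and force $d=0$, as in the proof of Theorem~\ref{thm:converse}. The optimal value is $\gamma$. Therefore $\cV\cap(-\infty,h]=(\alpha,h]$, and this set is realizable.
\end{proof}

In particular, every real algebraic number is the worst finite optimal value of some rational ILP. This value therefore cannot, in general, be obtained as the largest optimum of finitely many rational linear programs.

\subsection{Dependent Coefficients}\label{ssec:val:dep}

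The condition of Theorem~\ref{thm:main} is also necessary when only the optimal values are to be preserved, provided that the transformation keeps the data rational.

\begin{theorem}\label{thm:main:val}
Let $\cE$ have a rational basis. Every $\cE$-dependent program with rational data has the same set of finite optimal values as some rational ILP if and only if $\cE$ is of rank one.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:sim}. If $\cE$ is not of rank one, the matrices $P$, $Q$ and $R$ in the proof of Theorem~\ref{thm:main} can be chosen rational. One block then gives the program
\[
\text{minimize } x_1 \text{ subject to } x_1=p\cdot1,\quad p\,x_1=\tfrac12,
\]
with $p\in[0,1]$. Its only finite optimal value is $1/\sqrt2$. By Theorem~\ref{thm:values}, no rational ILP has this set of finite optimal values.
\end{proof}

\section{Conclusion}\label{sec:concl}

We classified the linear dependencies that can be removed from interval linear programs. A dependency of rank one can be removed while preserving all scenarios. For every other dependency, there are programs whose optimal set cannot be recovered by a rational map from that of any program with independent coefficients. The duplications studied in \cite{GHR} link two coefficients in one row or column and belong to the first class. A coefficient repeated in a different row and a different column belongs to the second.

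The reason is that every first-order deformation of a strictly complementary pair is a combination of deformations along straight lines. This makes optimal sets rationally parametrizable on a dense subset, and it makes the attained boundary points of the set of finite optimal values rational for rational data. Our constructions show that both descriptions are sharp.

The characterization of optimal values is exact, whereas that of optimal sets holds up to closure. It remains open which boundary points can belong to an optimal set, and which varieties occur as linear images of optimal sets beyond the restriction in Theorem~\ref{thm:ruled}.

\end{document}
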